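\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\vb}{\widehat{\theta}_n}
\newcommand{\ml}{\widetilde{\theta}_n}
\newcommand{\kb}{\bar{\kappa}_n}

\begin{document}

\title{\bf Variational Bayes in State Space Models: Sharp Error Bounds in Terms of Jensen's Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
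\maketitle

\begin{abstract}
Frazier, Loaiza-Maya and Martin showed that variational estimation of the global parameters of a state space model is consistent if Jensen's gap per observation, $\kappa_n$, vanishes at the true parameter. Existing risk bounds translate such a gap into an error of order $\sqrt{\kappa_n}$. We prove that the error is of order $\kappa_n$ for uniformly mixing models, and of order $\kappa_n\log(1/\kappa_n)$ for models with Gaussian states and log-concave measurements, provided the variational family is conjugate to the model and mixes in the same way. The Gaussian approximation in the stochastic volatility model is one such family. The idealized variational posterior therefore merges with the exact posterior in total variation even when the total gap $n\kappa_n$ diverges, as long as it is $o(\sqrt n)$ in the first class of models, or $o(\sqrt n/\log n)$ in the second. Both rates and both thresholds are sharp, including the logarithm. Without conjugacy the square-root rate is attained, and we identify the term responsible for it.
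\end{abstract}

\section{Introduction}

State space models (SSMs) describe a time series through a latent Markov chain and a vector of global parameters $\theta$. Exact inference on $\theta$ requires integration over as many states as there are observations. Variational Bayes (VB; see \citealp{blei}) avoids this integral by approximating the conditional distribution of the states (\citealp{johnson}; \citealp{tan}; \citealp{quiroz}). The log-likelihood is thereby replaced by a lower bound, and the difference between the two is known as Jensen's gap.

This replacement can destroy consistency \citep{wt}. \citet[Lemma 3.1]{flm}, FLM hereafter, prove that it does not if the gap per observation, $\kappa_n$, tends to zero at the true parameter $\theta_0$. Their Lemma 3.3 shows that, in general, the idealized variational posterior concentrates on a pseudo-true value $\theta_\star$. Neither result says how much error a given gap causes, or how small the gap must be for VB to reproduce exact inference.

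The available quantitative theory bounds a risk that behaves like a squared distance by a sum in which the variational approximation error appears linearly. This is so for the general results of \citet{alquier}, \citet{yang} and \citet{zhang}, and for the results on SSMs of \citet{wang22} and \citet{gassiat}; see also \citet{chagneux} on smoothing errors, and \citet{nguyen} on consistency under a bounded divergence. Bounds of this form give a parameter error of order $\sqrt{\kappa_n}$, and so deliver the parametric rate only if the total gap $n\kappa_n$ is bounded. Efficiency with a diverging gap has been obtained by \citet{cherief}, for importance-weighted bounds and independent data.

This paper makes three contributions. The first is a finite-sample inequality: the exact score of an SSM differs from a corrected variational score by at most a constant multiple of Jensen's gap, with an additional logarithm when the states are Gaussian. The constant does not depend on the length of the series. The second is a quantitative version of the results of FLM. For families that we call conjugate, we obtain the first two rows of the following table.
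\begin{center}\small
\begin{tabular}{lcc}
\hline\hline
 & Distance from the & Total gap sufficient for\\
 & maximum likelihood estimator & asymptotically exact inference\\ \hline
Conjugate, uniformly mixing & $\kappa_n$ & $o(\sqrt n)$\\
Conjugate, Gaussian states & $\kappa_n\log(1/\kappa_n)$ & $o(\sqrt n/\log n)$\\
Arbitrary family & $\sqrt{\kappa_n}$ & no diverging rate\\ \hline\hline
\end{tabular}
\end{center}
Here $\kappa_n$ is read as at least $1/n$. As in FLM, the gap needs to be small only at the single point $\theta_0$. The variational parameter may have any dimension. The third contribution is to show, in correctly specified models, that no entry of the table can be improved.

Several earlier ideas are closely related. \citet{turner} stress that bias comes from the variation of the gap with $\theta$, and \citet{balke} give a local expansion of the bias in terms of its derivative. We show that, under conjugacy, this derivative is controlled by the value of the gap. \citet{plummer} observes that functionals in the tangent space of a variational family have second-order error, and \citet{katsevich} use the same orthogonality to bound the error of Gaussian approximations to nearly Gaussian posteriors. Related perturbative corrections appear in \citet{opw}. The bounds of Plummer and of Katsevich and Rigollet rest on expansions of the joint density ratio, which in our setting is far from one because the total gap diverges. We use instead an exact identity that involves only pairs of adjacent states. For a single block of variables it reduces to an infinitesimal form of the perturbation argument of \citet{holley}.

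We use the following notation. The vectors $x_1^n$ and $y_1^n$ are shortened to $x$ and $y$, and $z_t=(x_{t-1},x_t)$. The Euclidean and operator norms are $\|\cdot\|$, the oscillation of a real function is $\osc(f)=\sup f-\inf f$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $c,C$ denote positive constants that may change between appearances, and `wpc1' means with probability converging to one. Proofs are collected in the Appendix.

\section{State space models: exact inference}

Let the states have initial density $\nu_\theta$ and transition density $\chi_\theta$, and let $g_\theta$ be the measurement density. For $n\ge2$ the complete data likelihood is
\[
p_\theta(x,y)=\nu_\theta(x_1)g_\theta(y_1|x_1)\prod_{t=2}^n\chi_\theta(x_t,x_{t-1})g_\theta(y_t|x_t).
\]
Write $\ell_n(\theta)=n^{-1}\log p_\theta(y)$ for the average log-likelihood, $\ml$ for the maximum likelihood estimator (MLE), and $\pi_\theta(x)=p_\theta(x|y)$ for the smoothing density. With prior density $p(\theta)$, the exact posterior is $\pi(\theta|y)\propto p(\theta)\exp\{n\ell_n(\theta)\}$. The complete data score is additive,
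\[
s(x):=\nabla_\theta\log p_\theta(x,y)=\sum_{t=2}^n s_t(z_t),
\]
where the terms for $t=1$ are included in $s_2$, and Fisher's identity reads $n\nabla\ell_n(\theta)=\E_{\pi_\theta}s$.

Our subject is the error added by the variational approximation, so, like FLM, we impose high-level conditions on the exact likelihood. The model may depend on $n$.

\begin{assumption}\label{ass:mle}
(i) $\Theta\subset\mathbb R^{d_\theta}$ is compact and convex, $\theta_0$ is an interior point, and $\log p(\theta)$ is Lipschitz. (ii) $\sup_\Theta|\ell_n-H|=o_p(1)$ for a continuous deterministic function $H$ whose unique maximizer is $\theta_0$. (iii) On a neighbourhood of $\theta_0$, $\ell_n$ and $H$ are twice continuously differentiable and $\nabla^2\ell_n\to_p\nabla^2H$ uniformly. The matrix $J=-\nabla^2H(\theta_0)$ is positive definite, and $\nabla\ell_n(\theta_0)=O_p(n^{-1/2})$.
\end{assumption}

Parts (i) and (ii) correspond to Assumption 3.1 of FLM, and part (iii) is the usual condition for $\sqrt n$-asymptotics; see \citet{dmr} for the likelihood theory of uniformly mixing SSMs. Using Taylor's theorem near $\theta_0$, and part (ii) elsewhere, we obtain $\ml-\theta_0=O_p(n^{-1/2})$ and constants $c_0,C_0>0$ such that, wpc1,
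\begin{equation}\label{eq:quad}
c_0\|\theta-\ml\|^2\le\ell_n(\ml)-\ell_n(\theta)\le C_0\|\theta-\ml\|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}

\section{State space models: variational inference}

\subsection{Overview}

Let $\mathcal Q_x(\theta)$ be a family of densities for the states, which may depend on $\theta$, $n$ and $y$. The evidence lower bound (ELBO) is
\[
\E_q\log\frac{p_\theta(x,y)}{q(x)}=n\ell_n(\theta)-\KL(q\|\pi_\theta),
\]
so the smallest Jensen's gap per observation is
\[
\kappa_n(\theta)=\frac1n\inf_{q\in\mathcal Q_x(\theta)}\KL(q\|\pi_\theta).
\]
We suppose throughout that the infimum is attained, at a density $q_\theta$, and that $\kappa_n(\cdot)$ is finite and continuous. The variational point estimator and the idealized variational posterior of FLM are
\[
\vb=\operatorname*{argmax}_{\theta\in\Theta}\widehat q(\theta|y),\qquad
\widehat q(\theta|y)\propto p(\theta)\exp\{n\ell_n(\theta)-n\kappa_n(\theta)\}.
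\]
The latter is what VB returns when the factor for $\theta$ is unrestricted and the states are approximated conditionally on $\theta$. Our bounds are stated in terms of
\[
\kb=\max\{\kappa_n(\theta_0),1/n\}.
\]

When $\theta$ changes, the smoothing density is reweighted by a ratio of complete data likelihoods. The following definition asks that the variational family allow the same operation.

\begin{definition}\label{def:conj}
The family is \emph{conjugate} if, for every $\theta\in\Theta$ and all $\theta'\in\Theta$ sufficiently close to $\theta$, the density proportional to $q_\theta(x)p_{\theta'}(x,y)/p_\theta(x,y)$ belongs to $\mathcal Q_x(\theta')$.
\end{definition}

The Gaussian family is conjugate when $\theta$ indexes a linear Gaussian state equation, whatever the measurement density. Mean-field families are conjugate when $\theta$ enters only the measurement equation. Section \ref{sec:imp} discusses these cases.

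We also need the exact and approximate distributions of the states to forget their past. Call a matrix \emph{$L$-regular} if it is symmetric and block tridiagonal, with eigenvalues in $[1/L,L]$.

\begin{assumption}\label{ass:mix}
For constants $L\ge1$ and $\alpha>0$, and a possibly data-dependent $M_n\ge1$, either (A) holds for all $\theta\in\Theta$, or (B) holds for all $\theta\in\Theta$.

\smallskip\noindent
(A) \emph{Uniformly mixing states.} Each of $\pi_\theta$ and $q_\theta$ is proportional to a function of the form
\begin{equation}\label{eq:classA}
\prod_{t=1}^n\psi_t(x_t)\prod_{t=2}^nk_t(x_{t-1},x_t),\qquad\psi_t\ge0,\quad 1\le k_t\le L.
\end{equation}
The set $\{x:p_\theta(x,y)>0\}$ does not depend on $\theta$. On this set $\log p_\theta(x,y)$ is continuously differentiable in $\theta$, and $\|s_t(z)-s_t(z')\|\le M_n$ for all $t,z,z'$.

\smallskip\noindent
(B) \emph{Gaussian states.} The states lie in $\mathbb R^{d_x}$, and $\theta$ enters only through their law $\mathcal N(\mu_\theta,\Omega_\theta^{-1})$. The matrix $\Omega_\theta$ is $L$-regular, $(\mu_\theta,\Omega_\theta)$ is continuously differentiable, and the blocks of $\mu_\theta$, $\partial_{\theta_j}\mu_\theta$ and $\partial_{\theta_j}\Omega_\theta$ have norm at most $L$. Each $V_t=-\log g(y_t|\cdot)$ is convex and $C^2$. For some $L$-regular $\widetilde\Omega$ and convex $C^2$ functions $\widetilde V_t$, which may depend on $\theta$ and $y$,
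\[
q_\theta(x)\propto\exp\Big\{-\tfrac12(x-\mu_\theta)^\top\widetilde\Omega(x-\mu_\theta)-\sum_{t=1}^n\widetilde V_t(x_t)\Big\},
\]
and
\begin{equation}\label{eq:mom}
\frac1n\sum_{t=1}^n\Big\{\E_{q_\theta}e^{\alpha\|x_t\|^2}+\E_{\pi_\theta}e^{\alpha\|x_t\|^2}+\E_{q_\theta}\|\nabla V_t-\nabla\widetilde V_t\|^4\Big\}\le M_n.
\end{equation}

\smallskip\noindent
In asymptotic statements these conditions need only hold wpc1, and we require $M_n=o_p(\sqrt n)$ under (A) and $\log M_n=o_p(\sqrt n)$ under (B).
\end{assumption}

The smoothing density has the form \eqref{eq:classA} whenever $\sup\chi_\theta\le L\inf\chi_\theta$. Conditions of this type, on both the model and the approximation, are also used by \citet{gassiat}. Case (B) needs no upper bound on the curvature of $V_t$, and Lemma \ref{lem:gauss} verifies it with $M_n=O_p(1)$ in standard models. Define
\[
\omega_n(\kappa)=\begin{cases}M_n\kappa&\text{under (A)},\\ \kappa\log(e+M_n/\kappa)&\text{under (B)},\end{cases}
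\qquad\qquad\varepsilon_n=\omega_n(\kb),
\]
with $\omega_n(0)=0$. The function $\omega_n$ is increasing, while $\omega_n(\kappa)/\kappa$ is non-increasing and at least one.

All of our bounds follow from an inequality for the corrected variational score
\[
S_n(\theta)=\E_{q_\theta}s+\Cov_{q_\theta}\Big(s,\ \log\frac{p_\theta(x,y)}{q_\theta(x)}\Big).
\]
This quantity involves only expectations under $q_\theta$, and does not involve $p_\theta(y)$.

\begin{theorem}\label{thm:score}
For every $n\ge2$, every sample for which Assumption \ref{ass:mix} holds, and every $\theta\in\Theta$,
\[
\|\nabla\ell_n(\theta)-S_n(\theta)/n\|\le C_1\,\omega_n\{\kappa_n(\theta)\},
\]
where $C_1$ depends only on $L$ under (A), and only on $(L,\alpha,d_x,d_\theta)$ under (B).
\end{theorem}

Treating the whole path as one block would give a constant proportional to the oscillation of $s$, which is of order $n$ under (A) and infinite under (B). For conjugate families, Theorem \ref{thm:score} implies that the gap must vary slowly wherever it is small.

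\begin{lemma}\label{lem:lip}
If Assumption \ref{ass:mix} holds and the family is conjugate, then for every $\lambda>0$ the function $\min\{\kappa_n(\cdot),\lambda\}$ is Lipschitz on the convex set $\Theta$, with constant $C_1\omega_n(\lambda)$.
\end{lemma}

\subsection{Accuracy of variational point estimators}

The next result is the quantitative counterpart of Lemma 3.1 of FLM. Its first part is the standard square-root bound, included for comparison.

\begin{theorem}\label{thm:point}
Let Assumption \ref{ass:mle} hold.
\begin{enumerate}
\item[(i)] For any variational family, $\vb-\ml=O_p(\sqrt{\kb})$.
\item[(ii)] If Assumption \ref{ass:mix} holds and $\kb=o_p(1)$, then
\[
\vb-\ml=-\{J+o_p(1)\}^{-1}S_n(\vb)/n+O_p(\varepsilon_n).
\]
\item[(iii)] If Assumption \ref{ass:mix} holds and the family is conjugate, then wpc1
\[
\|\vb-\ml\|\le C\varepsilon_n,
\]
where $C$ depends only on $C_1$, $c_0$ and the prior.
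\end{enumerate}
\end{theorem}

Part (ii) isolates the source of any error larger than $\varepsilon_n$. In particular, when $\sqrt n\,\varepsilon_n=o_p(1)$, the estimator is asymptotically equivalent to the MLE if and only if $S_n(\vb)=o_p(\sqrt n)$.

Part (iii) does not require the gap to vanish, so it also bounds the size of an inconsistency. Suppose that $\vb\to_p\theta_\star$, $\kappa_n(\theta_0)\to_p\kappa>0$, and $M_n\le M$ wpc1. Then $\|\theta_\star-\theta_0\|$ is at most $CM\kappa$ under (A), and at most $C\kappa\log(e+M/\kappa)$ under (B).

The following example shows that conjugacy cannot be dropped from part (iii). It is a local version of the inconsistency found by \citet{wt}. The prior is uniform in all our examples.

\begin{example}[Linear Gaussian model]\label{ex:lg}
Let $X_{t+1}=(\rho_n+\theta)X_t+\epsilon_t$ and $Y_t=X_t+\epsilon'_t$, where $X_1$ and all the errors are independent standard normals. Take $\Theta=[-1/4,1/4]$, $\theta_0=0$, $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$. Let $\mathcal Q_x$ consist of all product densities.

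\begin{lemma}\label{lem:lg}
Assumptions \ref{ass:mle} and \ref{ass:mix}(B) hold with $M_n=O_p(1)$. Moreover, $\kappa_n(\theta_0)\sim\rho_n^2/8$ and $\vb-\ml=-\{1+o_p(1)\}\sqrt{2\kappa_n(\theta_0)}$.
\end{lemma}
\end{example}

In this example $\vb$ fails to be $\sqrt n$-consistent, however slowly the total gap diverges.

\subsection{Accuracy of the variational posterior}

Under conjugacy, the gap at $\theta_0$ controls the whole variational posterior. Let $\widehat Q(\cdot|y)$ and $\Pi(\cdot|y)$ be the distributions with densities $\widehat q(\theta|y)$ and $\pi(\theta|y)$.

\begin{theorem}\label{thm:post}
Let Assumptions \ref{ass:mle} and \ref{ass:mix} hold, and let the family be conjugate. Then wpc1
\[
\widehat Q\big(\|\theta-\ml\|>C\varepsilon_n+t/\sqrt n\ \big|\ y\big)\le Ce^{-ct^2}\quad\text{for all }t\ge0,
\]
and
\[
\TV\{\widehat Q(\cdot|y),\Pi(\cdot|y)\}\le C\sqrt n\,\varepsilon_n.
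\]
The constants depend only on $C_1,c_0,C_0,d_\theta$ and the prior.
\end{theorem}

In contrast to Lemma 3.3 of FLM, neither the ELBO nor the optimal variational parameter is assumed to have a limit.

\begin{corollary}\label{cor:bvm}
In the setting of Theorem \ref{thm:post}, suppose that $M_n=O_p(1)$ and
\[
n\kappa_n(\theta_0)=o_p(\sqrt n)\ \text{ under (A)},\qquad n\kappa_n(\theta_0)=o_p(\sqrt n/\log n)\ \text{ under (B)}.
\]
Then $\sqrt n(\vb-\ml)\to_p0$, and the total variation distances from $\widehat Q(\cdot|y)$ to $\Pi(\cdot|y)$ and to $\mathcal N\{\ml,(nJ)^{-1}\}$ both converge to zero in probability.
\end{corollary}

The next two examples show that Theorem \ref{thm:point}(iii) gives the correct order in each class, and that $o_p$ cannot be replaced by $O_p$ in Corollary \ref{cor:bvm}.

\begin{example}[Binary states with missing observations]\label{ex:bin}
Let the $X_t$ be independent Bernoulli$(\theta)$ variables, with $\Theta=[1/8,7/8]$ and $\theta_0=1/4$. Independently over $t$, $Y_t$ equals $X_t$ with probability $1/2$ and is blank otherwise. Consider the conjugate family whose only member is $q_\theta(x)\propto p_\theta(x,y)\exp(\delta_n\sum_tx_t)$, where $0<\delta_n\to0$.

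\begin{lemma}\label{lem:bin}
Assumptions \ref{ass:mle} and \ref{ass:mix}(A) hold with constant $M_n$, and
\[
\kappa_n(\theta_0)=\{3/64+o_p(1)\}\delta_n^2,\qquad\vb-\ml=-\{1+o_p(1)\}\kappa_n(\theta_0).
\]
If $\delta_n=n^{-1/4}$, then $\TV\{\widehat Q(\cdot|y),\Pi(\cdot|y)\}\ge c>0$ wpc1.
\end{lemma}
\end{example}

\begin{example}[Gaussian states with rare counts]\label{ex:pois}
Let $X_t=(X_{t1},X_{t2})$ be independent $\mathcal N(0,\theta I_2)$ vectors, with $\Theta=[1/2,2]$ and $\theta_0=1$. Given the states, the observations are independent, with
\[
Y_{t1}\sim\mathcal N(X_{t1},1),\qquad Y_{t2}\sim\text{Poisson}\{\eta_n\exp(a_nX_{t2})\}.
\]
For any sequence $\zeta_n\in[n^{-1},n^{-1/4}]$, set $a_n=\sqrt{\delta\log n}$ and $\eta_n=\sqrt{2\zeta_n}\,e^{-a_n^2}$. Let $\mathcal Q_x$ be the family of all Gaussian densities, which is conjugate.

\begin{lemma}\label{lem:pois}
If $\delta>0$ is a sufficiently small absolute constant, then Assumptions \ref{ass:mle} and \ref{ass:mix}(B) hold with $M_n=O_p(1)$, and
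\[
\kappa_n(\theta_0)=\{1+o_p(1)\}\zeta_n,\qquad\vb-\ml=-\{16\delta+o_p(1)\}\,\zeta_n\log n.
\]
If $\zeta_n=1/(\sqrt n\log n)$, then $\TV\{\widehat Q(\cdot|y),\Pi(\cdot|y)\}\ge c>0$ wpc1.
\end{lemma}
\end{example}

Since $\log n$ and $\log(1/\zeta_n)$ have the same order, the logarithm in case (B) is needed even for the optimal Gaussian approximation.

\section{Implications}\label{sec:imp}

We now apply these results to three kinds of state approximation, and then consider prediction.

\subsection{Inference on global parameters}

\subsubsection{Gaussian approximations of the states}

For Gaussian approximations, such as those that \citet{tan} and \citet{quiroz} use for the states, the conditions on $q_\theta$ can be deduced from conditions on the model.

\begin{lemma}\label{lem:gauss}
Let $\mu_\theta$, $\Omega_\theta$ and $V_t$ be as in Assumption \ref{ass:mix}(B). Suppose that there are a constant $a>0$, and data-dependent numbers $b_t\ge1$ and points $\xi_t$, such that
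\begin{equation}\label{eq:prim}
\|\xi_t\|+\|\nabla V_t(\xi_t)\|\le b_t,\qquad\|\nabla V_t(x_t)\|\le e^{a(b_t+\|x_t\|)},\qquad\frac1n\sum_{t=1}^ne^{b_t^2/a}=O_p(1).
\end{equation}
Let $\mathcal Q_x$ consist of all Gaussian densities, or of those with block tridiagonal precision. Then $q_\theta$ exists, $\kappa_n(\cdot)$ is continuous, the family is conjugate, and Assumption \ref{ass:mix}(B) holds with $\widetilde\Omega=\Omega_\theta$ and $M_n=O_p(1)$.
\end{lemma}

The conditions on the state law hold for a smoothly parametrized compact set of stable first-order vector autoregressions with nonsingular initial and innovation covariances. For data generated by the model, \eqref{eq:prim} holds in the following cases.
\begin{center}\small
\begin{tabular}{lccc}
\hline\hline
Model & $V_t(x)$, up to a constant & $\xi_t$ & $b_t$\\ \hline
Stochastic volatility & $(x+y_t^2e^{-x})/2$ & $\log\max(1,y_t^2)$ & $1+\xi_t$\\
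Poisson & $e^x-y_tx$ & $\log(1+y_t)$ & $1+\xi_t$\\
Logit & $\log(1+e^x)-y_tx$ & $0$ & $1$\\ \hline\hline
\end{tabular}
\end{center}
The first two conditions follow by substitution. The third holds for large $a$, because $b_t$ inherits sub-Gaussian tails from $X_t$. Under Assumption \ref{ass:mle}, the Gaussian variational estimator in these models is thus within $O_p\{\kb\log(e+1/\kb)\}$ of the MLE. The gap can itself be bounded without evaluating the likelihood: the logarithmic Sobolev inequality in \eqref{eq:func} below gives
\[
\kappa_n(\theta)\le\frac{L}{2n}\sum_{t=1}^n\E_{q_\theta}\|\nabla V_t-\nabla\widetilde V_t\|^2.
\]

\subsubsection{Approximations of the measurement density}

A second approach keeps the state equation and replaces the measurement density by a tractable surrogate when forming $q$, as in \citet{johnson}. The ELBO still uses the true measurement density. If $\theta$ enters only the state equation, this gives densities
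\begin{equation}\label{eq:site}
q(x)\propto p_\theta(x,y)\exp\Big\{\sum_{t=1}^n\Delta_t(x_t)\Big\},
\end{equation}
where $\Delta_t$ is the error in the log measurement density, and $(\Delta_1,\dots,\Delta_n)$ ranges over a set that does not depend on $\theta$.

\begin{corollary}\label{cor:site}
Let Assumption \ref{ass:mle} hold, and let the model satisfy the conditions on $\pi_\theta$ and $p_\theta$ in Assumption \ref{ass:mix}(A), with $M_n=O_p(1)$. Suppose that some member of the family \eqref{eq:site} has $n^{-1}\sum_t\osc(\Delta_t)^2\le\delta_n^2$. Then $\vb-\ml=O_p(\delta_n^2+1/n)$. If $\delta_n=o(n^{-1/4})$, the conclusions of Corollary \ref{cor:bvm} hold.
\end{corollary}

The surrogates need not be smooth, and may be fitted to the same data in any way.

\subsubsection{Mean-field approximations of the states}

Suppose that the model is as in case (A), and that $q$ factorizes over consecutive blocks of length $b$. Each optimal factor is proportional to the exponential of the expectation of $\log\pi_\theta$ over the other blocks, so $q_\theta$ has the form \eqref{eq:classA}. Deleting from $\pi_\theta$ the factors $k_t$ that join different blocks shows that $\kappa_n(\theta)\le(\log L)/b$.

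If $\theta$ enters only the measurement equation, the family is conjugate and the error is $O_p(M_n/b)$. For parameters of the state equation, conjugacy generally fails. Theorem \ref{thm:score} then offers a correction. Because $\ell_n$ is strongly concave on a fixed ball around $\theta_0$, wpc1 any root $\check\theta_n$ of $S_n$ in that ball satisfies $\|\check\theta_n-\ml\|\le C\omega_n\{\kappa_n(\check\theta_n)\}$.

\subsection{VB-based prediction}

The function $H(\theta)$ is the long-run average logarithmic score of the exact one-step predictive at $\theta$. Since $H(\theta_0)-H(\theta)\le C\|\theta-\theta_0\|^2$, Theorem \ref{thm:point}(iii) gives
\[
H(\theta_0)-H(\vb)=O_p(\varepsilon_n^2+1/n).
\]
Thus, if a conjugate approximation is used to estimate $\theta$ and the states are then filtered exactly, the loss in predictive score is quadratic in the gap, up to the factor $(\varepsilon_n/\kb)^2$. The square-root bound would give only a loss that is linear in the gap.

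\section{Discussion}

A vanishing Jensen's gap gives consistency, but the accuracy that it buys depends on the variational family. For a general family the error can be as large as the square root of the gap. For a conjugate family satisfying Assumption \ref{ass:mix} it is linear in the gap, up to a logarithm that is necessary for Gaussian states. Inference on the global parameters can then be asymptotically exact while the divergence between the approximate and exact distributions of the states grows almost as fast as $\sqrt n$.

The thresholds are sharp over the two classes considered, although a particular model may tolerate a larger gap. We have not optimized the constants, which deteriorate as the states become more persistent. Case (B) does not include the unobserved component model with stochastic volatility simulated by FLM, whose measurement density is not jointly log-concave in the two states. Finally, Theorem \ref{thm:post} concerns approximations that condition on $\theta$. Imposing independence between $\theta$ and the states distorts the posterior variance for a separate reason \citep{han}.

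\appendix
\section{Technical results}

In case (B) we use the following standard facts (\citealp{bl}; \citealp{ov}; \citealp{bgl}). Let $\nu\propto e^{-\Phi}$, with $\nabla^2\Phi\succeq I/L$. Then all marginals and conditionals of $\nu$ are strongly log-concave with the same constant, Lipschitz functions are sub-Gaussian under $\nu$, and the Langevin diffusion for $\nu$ is non-explosive and converges in law to $\nu$. Moreover, for smooth $f$ and densities $\nu'$,
\begin{equation}\label{eq:func}
\Var_\nu f\le L\,\E_\nu\|\nabla f\|^2,\qquad
\frac{\mathcal W_2^2(\nu',\nu)}{2L}\le\KL(\nu'\|\nu)\le\frac L2\,\E_{\nu'}\Big\|\nabla\log\frac{\nu'}{\nu}\Big\|^2,
\end{equation}
where $\mathcal W_2$ is the quadratic Wasserstein distance. These facts apply to both $q_\theta$ and $\pi_\theta$.

In case (A), integrating out the later states in \eqref{eq:classA} shows that the transition kernel from $x_{t-1}$ to $x_t$ is $P_t(a,\dt x_t)\propto k_t(a,x_t)\beta_t(\dt x_t)$, for some probability measure $\beta_t$. Hence
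\begin{equation}\label{eq:doeblin}
\beta_t/L\le P_t(a,\cdot)\le L\beta_t.
\end{equation}
In particular, $P_t$ contracts oscillations and total variation distances by the factor $1-1/L$. The same is true of the kernels in reversed time.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Fix $\theta$, and write $q=q_\theta$, $\pi=\pi_\theta$, $r=q/\pi$ and $K=\KL(q\|\pi)=n\kappa_n(\theta)$. By Fisher's identity, we must bound
\begin{equation}\label{eq:R}
R:=n\nabla\ell_n(\theta)-S_n(\theta)=\E_\pi s-\E_qs+\Cov_q(s,\log r).
\end{equation}
If $K=0$ then $R=0$, so assume that $K>0$. Let $q_t$ and $\pi_t$ be the marginals of $x_t$, let $r_t$ be the ratio of the densities of $z_t$ under $q$ and $\pi$, and put $\bar s_t=s_t-\E_qs_t$.

\medskip\noindent\textbf{Step 1: a local representation of $R$.}
Define
\[
f_u^\pm(x_u)=\KL\{q(x_{u\pm1}|x_u)\,\|\,\pi(x_{u\pm1}|x_u)\},\qquad f_n^+=f_1^-=0,
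\]
\[
A_u^+(x_u)=\sum_{t\le u}\E_q[\bar s_t|x_u],\qquad A_u^-(x_u)=\sum_{t>u}\E_q[\bar s_t|x_u].
\]
Both $q$ and $\pi$ are Markov, so for each $t$
\[
\log r=\log r_t(z_t)+\sum_{u=t}^{n-1}\log\frac{q(x_{u+1}|x_u)}{\pi(x_{u+1}|x_u)}+\sum_{u=2}^{t-1}\log\frac{q(x_{u-1}|x_u)}{\pi(x_{u-1}|x_u)}.
\]
Multiply by $\bar s_t$ and take expectations under $q$. Under (A) all terms are integrable, because $\bar s_t$ is bounded and $K<\infty$. Under (B), Step 3 shows that the log ratios are square integrable. Conditioning on $x_1^u$ in the first sum, and on $x_u^n$ in the second, gives
\[
\Cov_q(s_t,\log r)=\E_q[\bar s_t\log r_t]+\sum_{u\ge t}\E_q[\bar s_tf_u^+]+\sum_{u<t}\E_q[\bar s_tf_u^-].
\]
Let $\phi(r)=r\log r-r+1\ge0$. Since $\E_q\bar s_t=0$, we have
\[
\E_\pi[\bar s_t\phi(r_t)]=\E_q[\bar s_t\log r_t]+\E_\pi s_t-\E_qs_t.
\]
Summing over $t$ yields
\begin{equation}\label{eq:id}
R=\sum_{t=2}^n\E_\pi[\bar s_t\,\phi(r_t)]+\sum_{u=1}^n\E_q[A_u^+f_u^++A_u^-f_u^-].
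\end{equation}
The weights $\phi(r_t)$ and $f_u^\pm$ are non-negative. The chain rule gives $\sum_u\E_qf_u^\pm\le K$ for each sign, and $\E_\pi\phi(r_t)=\E_q\log r_t$. Lemma \ref{lem:sub} therefore shows that
\begin{equation}\label{eq:mass}
\sum_t\E_\pi\phi(r_t)+\sum_u\E_q(f_u^++f_u^-)\le CK.
\end{equation}

\medskip\noindent\textbf{Step 2: case (A).}
Here $\|\bar s_t\|\le M_n$. Applying \eqref{eq:doeblin} to $q$ gives $\|\E_q[\bar s_t|x_u]\|\le M_n(1-1/L)^j$, where $j$ is the distance from $u$ to $\{t-1,t\}$. Thus $\|A_u^\pm\|\le LM_n$, and \eqref{eq:id} and \eqref{eq:mass} give $\|R\|\le CM_nK$, as required.

\medskip\noindent\textbf{Step 3: moment bounds in case (B).}
Take $\gamma$ from Lemma \ref{lem:couple}, and put
\[
v_u=\sum_te^{-\gamma|t-u|}\big(1+\E_q\|x_t\|^2+\E_\pi\|x_t\|^2\big).
\]
With $\Gamma=\sum_{j\in\mathbb Z}e^{-\gamma|j|}$, Jensen's inequality gives, for any numbers $w_t\ge0$,
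\begin{equation}\label{eq:jensen}
\sum_u\exp\Big(\Gamma^{-1}\sum_te^{-\gamma|t-u|}w_t\Big)\le n+\sum_te^{w_t}.
\end{equation}
Together with \eqref{eq:mom}, this shows that $\sum_ue^{cv_u}\le CnM_n$.

The $s_t$ can be taken to be quadratic polynomials whose non-constant coefficients are bounded by $C$. Hence
\[
\|s_t(z)-s_t(z')\|\le C\|z-z'\|(1+\|z'\|+\|z-z'\|).
\]
Apply this to the coupling of $q(\cdot|x_u=a)$ and $q(\cdot|x_u=a')$ in Lemma \ref{lem:couple}, and average over $a'\sim q_u$. We obtain
\[
\|\E_q[\bar s_t|x_u=a]\|\le Ce^{-\gamma|t-u|}\big(1+\|a\|^2+\E_q\|x_u\|^2+\E_q\|z_t\|^2\big).
\]
Consequently $\|A_u^\pm\|\le C(\|x_u\|^2+v_u)$. Also $\|\bar s_t\|\le C(\|z_t\|^2+v_t)$. After decreasing $c$, it follows that
\begin{equation}\label{eq:exp}
\sum_t\big(\E_qe^{c\|\bar s_t\|}+\E_\pi e^{c\|\bar s_t\|}\big)+\sum_{u,\pm}\E_qe^{c\|A_u^\pm\|}\le CnM_n.
\end{equation}

We next bound the second moments of the weights. Differentiating the two marginal densities of $z_t$ gives, for $j\in\{t-1,t\}$,
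\[
\nabla_{x_j}\log r_t=\nabla V_j-\nabla\widetilde V_j+\E_\pi[\{\Omega_\theta(x-\mu_\theta)\}_j|z_t]-\E_q[\{\widetilde\Omega(x-\mu_\theta)\}_j|z_t].
\]
Apart from $z_t$, these conditional expectations involve only $x_{t-2}$ and $x_{t+1}$. For $\nu\in\{q,\pi\}$, Lemma \ref{lem:couple} gives
\[
\|\E_\nu[x_{u\pm1}|x_u=a]\|\le\E_\nu\|x_{u\pm1}\|+C\,\E_\nu\|a-x_u\|\le C(\|a\|+\sqrt{v_u}).
\]
By the Markov property, therefore,
\[
\|\nabla\log r_t\|\le\sum_{j=t-1}^t\|\nabla V_j-\nabla\widetilde V_j\|+C(\|z_t\|+\sqrt{v_t}).
\]
Thus $I_t=\E_q\|\nabla\log r_t\|^2$ satisfies $\sum_tI_t^2\le CnM_n$. By \eqref{eq:func}, $0\le\E_q\log r_t\le LI_t/2$ and $\Var_q(\log r_t)\le LI_t$. Hence $\E_q(\log r_t)^2\le C(1+I_t^2)$. Furthermore,
\[
0\le f_u^+=\E_q[\log r_{u+1}|x_u]+\log(\pi_u/q_u),
\]
and $\E_q\{\log_+(\pi_u/q_u)\}^2\le\E_q(\pi_u/q_u)\le1$. The same argument applies to $f_u^-$, with $r_u$ in place of $r_{u+1}$. We conclude that
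\begin{equation}\label{eq:second}
\sum_t\E_q(\log r_t)^2+\sum_{u,\pm}\E_q(f_u^\pm)^2\le CnM_n.
\end{equation}
The formula for $f_u^\pm$ now shows that $\log(q_u/\pi_u)\in L^2(q)$, and hence that every log ratio in Step 1 is in $L^2(q)$.

\medskip\noindent\textbf{Step 4: truncation in case (B).}
Split each expectation in \eqref{eq:id} according to whether the norm of its multiplier, $\bar s_t$ or $A_u^\pm$, exceeds a level $T$. By \eqref{eq:mass}, the parts where it does not contribute at most $CTK$. For the remaining parts, the inequality $\phi(r)\le r|\log r|+1$ gives
\[
\E_\pi\big[\|\bar s_t\|\phi(r_t);\,\|\bar s_t\|>T\big]\le\E_q\big[\|\bar s_t\||\log r_t|;\,\|\bar s_t\|>T\big]+\E_\pi\big[\|\bar s_t\|;\,\|\bar s_t\|>T\big].
\]
By \eqref{eq:exp}, the first and second moments of the multipliers on these tail events sum to at most $CnM_ne^{-cT/2}$. The Cauchy--Schwarz inequality and \eqref{eq:second} then give
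\[
\|R\|\le CTK+CnM_ne^{-cT/4}.
\]
Taking $T=(4/c)\log(e+nM_n/K)$ yields $\|R\|\le CK\log(e+nM_n/K)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Keep the preceding notation, and let $w(x)=p_{\theta'}(x,y)/p_\theta(x,y)$. Then $\pi_{\theta'}=w\pi/\E_\pi w$. For $\theta'$ near $\theta$, conjugacy gives $wq/\E_qw\in\mathcal Q_x(\theta')$, so
\[
n\kappa_n(\theta')\le\frac{\E_q[w\log r]}{\E_qw}+\log\E_\pi w-\log\E_qw,
\]
with equality at $\theta'=\theta$. We may differentiate under the expectations. Under (A) this is because $s$ has bounded oscillation and $\log r\in L^1(q)$. Under (B), $\log w$ is quadratic in $x$, both $q$ and $\pi$ have sub-Gaussian tails, and $\log r\in L^2(q)$. The gradient of the right side at $\theta'=\theta$ is the vector $R$ in \eqref{eq:R}. Theorem \ref{thm:score} thus gives
\[
\kappa_n(\theta')\le\kappa_n(\theta)+C_1\omega_n\{\kappa_n(\theta)\}\|\theta'-\theta\|+o(\|\theta'-\theta\|).
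\]
Consider $\min\{\kappa_n,\lambda\}$ along a segment of $\Theta$, parametrized by length. Its upper right Dini derivative is at most $C_1\omega_n(\lambda)$ where $\kappa_n<\lambda$, and at most zero elsewhere. A continuous function whose upper right Dini derivative is everywhere at most $B$ increases by at most $B$ per unit length. Traversing the segment in both directions proves the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Comparing the objective at $\vb$ and at $\theta_0$, and using \eqref{eq:quad}, we have wpc1
\[
c_0\|\vb-\ml\|^2+\kappa_n(\vb)\le\ell_n(\ml)-\ell_n(\theta_0)+\kappa_n(\theta_0)+C/n=O_p(\kb).
\]
This proves (i). Since $\omega_n$ is increasing and $\omega_n(\kappa)/\kappa$ is non-increasing, it also gives $\omega_n\{\kappa_n(\vb)\}=O_p(\varepsilon_n)$. If $\kb=o_p(1)$, then $\vb$ is consistent and $\nabla\ell_n(\vb)=-\{J+o_p(1)\}(\vb-\ml)$. Theorem \ref{thm:score}, applied at $\vb$, proves (ii).

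For (iii), Lemma \ref{lem:lip} shows that $\min\{\kappa_n,2\kb\}$ is Lipschitz with constant $2C_1\varepsilon_n$. This function is at most $\kb$ at $\theta_0$. It therefore coincides with $\kappa_n$ at all points of $\Theta$ whose distance from $\theta_0$ is less than $\varrho_n=\kb/(2C_1\varepsilon_n)$. We have $\varepsilon_n/\kb\le n\omega_n(1/n)=o_p(\sqrt n)$, so $\sqrt n\varrho_n\to_p\infty$. Hence, wpc1, $\|\ml-\theta_0\|<\varrho_n/2$ and $\sqrt n\varrho_n\ge2$. Put
\[
h=\sqrt n(\theta-\ml),\qquad\tau=2C_1\sqrt n\,\varepsilon_n,\qquad D(h)=n\{\kappa_n(\theta)-\kappa_n(\ml)\}.
\]
The Lipschitz bound now gives, wpc1,
\begin{equation}\label{eq:D}
D(h)\ge-\tau\|h\|\ \text{ for all }\theta\in\Theta,\qquad|D(h)|\le\tau\|h\|\ \text{ if }\|h\|\le\sqrt n\varrho_n/2.
\end{equation}
Let $\widehat h$ correspond to $\vb$. Comparing the objective at $\vb$ and at $\ml$, and using the Lipschitz property of $\log p$, we obtain
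\[
c_0\|\widehat h\|^2\le-D(\widehat h)+C\|\widehat h\|/\sqrt n\le(\tau+C/\sqrt n)\|\widehat h\|.
\]
Since $\varepsilon_n\ge1/n$, part (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Let $\pi^*(h)$ be the exact posterior density of $h$. Its domain contains the unit ball wpc1, and by \eqref{eq:quad}
\begin{equation}\label{eq:sand}
ce^{-C_0\|h\|^2}\le\pi^*(h)\le Ce^{-c_0\|h\|^2}
\end{equation}
on that domain. The variational posterior density of $h$ is $\pi^*e^{-D}/Z$, where $Z=\int\pi^*e^{-D}$. Integrating over the unit ball and using \eqref{eq:D} gives $Z\ge ce^{-\tau}$. For $B=2\tau/c_0+t$, therefore,
\[
\widehat Q(\|h\|>B|y)\le Ce^\tau\int_{\|h\|>B}e^{-c_0\|h\|^2/2}\dt h\le Ce^{\tau-c_0B^2/4}\le Ce^{\tau-\tau^2/c_0}e^{-c_0t^2/4}.
\]
The first claim follows, because $\tau-\tau^2/c_0\le c_0/4$.

The second claim is trivial if $\tau>1$, so let $\tau\le1$. Note that $\tau\sqrt n\varrho_n/2=n\kb/2\ge1/2$. If $\tau\|h\|\le1/2$, the two-sided bound in \eqref{eq:D} thus applies, and $|e^{-D}-1|\le\tau\|h\|e^{\tau\|h\|}$. If $\tau\|h\|>1/2$, the one-sided bound gives $|e^{-D}-1|\le e^{\tau\|h\|}\le2\tau\|h\|e^{\tau\|h\|}$. By \eqref{eq:sand},
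\[
\TV\{\widehat Q(\cdot|y),\Pi(\cdot|y)\}\le\tfrac12|Z-1|+\tfrac12\int|e^{-D}-1|\pi^*\le\int|e^{-D}-1|\pi^*\le C\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bvm}]
We have $\varepsilon_n=M_n\kb$ under (A), and $\varepsilon_n\le\kb\log(e+nM_n)$ under (B). In both cases $\sqrt n\varepsilon_n=o_p(1)$, and Theorems \ref{thm:point} and \ref{thm:post} apply. Also, $n\{\ell_n(\ml+h/\sqrt n)-\ell_n(\ml)\}\to_p-h^\top Jh/2$ uniformly on compact sets. With the tail bound \eqref{eq:sand}, this shows that $\pi^*$ converges to $\mathcal N(0,J^{-1})$ in total variation, in probability.
\end{proof}

In the three examples, $\theta$ is scalar, the prior is uniform, $\kappa_n$ is differentiable, and $\kb=o_p(1)$. Once Assumption \ref{ass:mle} is verified, $\vb$ is consistent, and its first-order condition gives
\begin{equation}\label{eq:foc}
\vb-\ml=-\kappa_n'(\vb)/\{J+o_p(1)\}.
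\end{equation}
Suppose in addition that, for some constant $b\ne0$,
\begin{equation}\label{eq:slope}
\sup_{|h|\le1}|\sqrt n\,\kappa_n'(\ml+h/\sqrt n)-b|=o_p(1).
\end{equation}
Then $D(h)=bh+o_p(1)$ uniformly on $[-1,1]$. No constant multiple of $e^{-bh}$ is arbitrarily close to $1$ in $L^1[-1,1]$. The lower bound in \eqref{eq:sand} therefore implies that $\TV\{\widehat Q(\cdot|y),\Pi(\cdot|y)\}\ge c>0$ wpc1.

\begin{proof}[Proof of Lemma \ref{lem:lg}]
Write $\rho=\rho_n+\theta$. The matrix $\Omega_\theta$ has off-diagonal entries $-\rho$ and diagonal $(1+\rho^2,\dots,1+\rho^2,1)$. The data are Gaussian with covariance $I+\Omega_\theta^{-1}$. This matrix, its inverse, and their first three derivatives are uniformly bounded in norm. Hence $\ell_n(\theta)$ and $\ell_n'(\theta)$ have variance $O(1/n)$, and the first three derivatives of $\ell_n$ are uniformly $O_p(1)$. By Szeg\H{o}'s theorem, the mean of $\ell_n(\theta)$ converges to
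\[
H(\theta)=-\frac1{4\pi}\int_{-\pi}^\pi\Big\{\log(2\pi f_\theta)+\frac{f_0}{f_\theta}\Big\}\dt\lambda,\qquad f_\theta(\lambda)=1+|1-\theta e^{i\lambda}|^{-2}.
\]
The derivative bounds extend this pointwise convergence to uniform convergence of $\ell_n$ and its first two derivatives. The score at $\theta_0$ has mean zero, $H$ is uniquely maximized at zero, and $J=(4\pi)^{-1}\int\cos^2\lambda\,\dt\lambda=1/4$. Thus Assumption \ref{ass:mle} holds.

The smoothing distribution is Gaussian, with precision $P=\Omega_\theta+I$ and mean $m=P^{-1}y$. The optimal product density has marginals $\mathcal N(m_t,1/P_{tt})$, and has the form in (B) with $\widetilde\Omega=I$. Diagonal dominance gives $|m_t|\le C\sum_ue^{-c|t-u|}|y_u|$, uniformly in $\theta$. By \eqref{eq:jensen}, condition \eqref{eq:mom} holds with $M_n=O_p(1)$ for small $\alpha$.

Let $N$ be the symmetric tridiagonal matrix with zero diagonal and $N_{t,t+1}=(P_{tt}P_{t+1,t+1})^{-1/2}=1/2+O(\rho^2)$. Then
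\[
\kappa_n(\theta)=-\frac1{2n}\log\det(I-\rho N)=\frac1{2n}\sum_{j\ge1}\frac{\rho^{2j}\operatorname{tr}N^{2j}}{2j}=\frac{n-1}{n}\,\frac{\rho^2}8+O(\rho^4),
\]
and termwise differentiation gives $\kappa_n'(\theta)=(1-1/n)\rho/4+O(|\rho|^3)$. By \eqref{eq:foc}, $\vb-\ml=-\{1+o_p(1)\}(\rho_n+\vb)$. Since $\ml=o_p(\rho_n)$, it follows that $\vb-\ml=-\{1+o_p(1)\}\rho_n/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bin}]
The likelihood is that of a Bernoulli sample of size $n\{1/2+o_p(1)\}$. Assumption \ref{ass:mle} thus holds, with $J=1/\{2\theta_0(1-\theta_0)\}=8/3$. Condition (A) holds with $k_t=1$ and bounded scores. Observed states contribute nothing to the gap, and each blank contributes
\[
\frac{\delta_n\theta e^{\delta_n}}{1-\theta+\theta e^{\delta_n}}-\log(1-\theta+\theta e^{\delta_n})=\tfrac12\theta(1-\theta)\delta_n^2+O(\delta_n^3).
\]
The remainder has derivative $O(\delta_n^3)$, uniformly on $\Theta$. Hence $\kappa_n(\theta_0)=\{3/64+o_p(1)\}\delta_n^2$, and $\kappa_n'=\{1/8+o_p(1)\}\delta_n^2$ uniformly on shrinking neighbourhoods of $\theta_0$. The claims follow from \eqref{eq:foc} and \eqref{eq:slope}.
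\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pois}]
Write $a=a_n$ and $\eta=\eta_n$. Let $O^*(\eta^k)$ denote a quantity bounded by $C\eta^ke^{Ca^2}$, for an absolute constant $C$, uniformly over $\theta\in\Theta$ and counts $j\le8$. Since $\eta\le2n^{-1/8}$, we can fix $\delta$ so small that $n^{-1/8}e^{Ca^2}\to0$ for each of the finitely many constants $C$ that occur below. In particular, terms of order $O^*(\eta)$ vanish, and
\[
\Pr(\max_tY_{t2}\ge9)\le n\,\E(\eta e^{aX_{12}})^9\le Cn^{-1/8}e^{Ca^2}\to0.
\]
We may thus suppose that all counts are at most $8$. The fraction of non-zero counts has expectation $O^*(\eta)$.

The smoothing distribution is a product over time points and coordinates. By subadditivity of entropy, so is the optimal Gaussian. The first coordinates are fitted exactly. Given $Y_{t2}=j$, substitute $x_{t2}=ja\theta+\sqrt\theta\,z$, and put $b=a\sqrt\theta$ and $w=\eta e^{(j+1/2)a^2\theta}$. The conditional density of $z$ is proportional to $\exp(-z^2/2-we^{bz-b^2/2})$, and
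\begin{equation}\label{eq:count}
\Pr\nolimits_\theta(Y_{t2}=j)=\frac{\eta^j}{j!}e^{j^2a^2\theta/2}Z_j,\qquad Z_j=\E_{z\sim\mathcal N(0,1)}\exp(-we^{bz-b^2/2}).
\end{equation}
The function $F(u)=e^{-u}-1+u-u^2/2$ satisfies $|u^iF^{(i)}(u)|\le u^3$ for $u\ge0$ and $i=0,1,2$. Taking lognormal moments gives
\begin{equation}\label{eq:logZ}
\log Z_j=-w+\tfrac12w^2(e^{b^2}-1)+O^*(\eta^3),
\end{equation}
where the first two $\theta$-derivatives of the remainder are also $O^*(\eta^3)$.

The lower bound on $\log Z_j$ given by the approximation $\mathcal N(m,v)$ for $z$ is
\[
-\widetilde w-\tfrac12(m^2+v-1-\log v),\qquad\widetilde w=we^{bm+b^2(v-1)/2}.
\]
It is strongly concave in $(m,\sqrt v)$, and its maximizer solves $m=-b\widetilde w$ and $1/v=1+b^2\widetilde w$. Thus $\widetilde w\le w$, which gives $m=O(aw)$, $1-v=O(a^2w)$ and $\widetilde w=w\{1+O(a^4w)\}$. Let $\Lambda_j$ be the maximum, and let primes denote derivatives in $\theta$. By substitution and the envelope theorem,
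\[
\Lambda_j=-w+O(a^4w^2),\qquad\Lambda_j'=-\widetilde w\{w'/w+b'm+bb'(v-1)\}=-w'+O(a^6w^2).
\]
Since $a^6e^{-b^2}\to0$, the gap $G_j=\log Z_j-\Lambda_j$ satisfies
\[
G_j=\{\tfrac12+o(1)\}\eta^2e^{(2j+2)a^2\theta},\qquad G_j'=\{2j+2+o(1)\}a^2G_j.
\]
We have $G_j/G_0\le Ce^{Ca^2}$, so the non-zero counts make a negligible contribution to the average. Uniformly on $\Theta$, therefore,
\begin{equation}\label{eq:kpois}
\kappa_n(\theta)=\{1+o_p(1)\}\zeta_ne^{2a^2(\theta-1)},\qquad\kappa_n'(\theta)=\{2+o_p(1)\}a^2\kappa_n(\theta).
\end{equation}

We now verify the assumptions. By \eqref{eq:count} and \eqref{eq:logZ}, the contribution of the counts to $\ell_n$ vanishes uniformly, with two derivatives, apart from a term free of $\theta$ that also vanishes. The score at $\theta_0$ is an average of independent centred terms, whose variance is bounded by the complete data information. Assumption \ref{ass:mle} thus holds with the limit $H$ of an $\mathcal N(0,1+\theta)$ sample, for which $J=1/8$.

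In (B), take $\widetilde\Omega=\Omega_\theta=I/\theta$. The only non-zero component of $\nabla V_t-\nabla\widetilde V_t$ is $awe^{bz-b^2/2}-a\widetilde w\{1+b(z-m)\}$, which has $L^4(q_\theta)$ norm $O^*(\eta)$. With $\alpha=1/16$, both exponential moments in \eqref{eq:mom} are at most $C\exp(Y_{t1}^2/8+a^2Y_{t2}^2/2)$. Restricted to $Y_{t2}\le8$, this variable has bounded expectation. Hence $M_n=O_p(1)$.

Finally, Theorem \ref{thm:point}(i) gives $a^2(\vb-1)=O_p(\sqrt{\zeta_n}\log n)=o_p(1)$. Equations \eqref{eq:foc} and \eqref{eq:kpois} then give $\vb-\ml=-\{16+o_p(1)\}a^2\zeta_n$. If $\zeta_n=1/(\sqrt n\log n)$, then \eqref{eq:slope} holds with limit $2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $\Phi=-\log\pi_\theta$. As a function of the mean and Cholesky factor of a Gaussian density, the divergence from $\pi_\theta$ is finite, strictly convex and coercive. Its minimizer $q=\mathcal N(m,\Sigma)$ satisfies the first-order conditions \citep{oa}
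\[
\E_q\nabla\Phi=0,\qquad\Sigma^{-1}=\E_q\nabla^2\Phi=\Omega_\theta+\operatorname{blockdiag}(\E_q\nabla^2V_t).
\]
The expectations are finite by \eqref{eq:prim} and Gaussian integration by parts. The precision is block tridiagonal, so the two families have the same optimum. It has the form in (B), with $\widetilde\Omega=\Omega_\theta$ and
\[
\nabla\widetilde V_t(x_t)=\E_q\nabla V_t+(\E_q\nabla^2V_t)(x_t-m_t).
\]
This is the $L^2(q)$ projection of $\nabla V_t$ onto the affine functions of $x_t$. Since it is a Gaussian vector under $q$,
\begin{equation}\label{eq:proj}
\E_q\|\nabla\widetilde V_t\|^4\le C(\E_q\|\nabla\widetilde V_t\|^2)^2\le C\,\E_q\|\nabla V_t\|^4.
\end{equation}
The reweighting in Definition \ref{def:conj} changes the mean and adds $\Omega_{\theta'}-\Omega_\theta$ to the precision. Both families are therefore conjugate.

Put $\bar x=x-\xi$. For $\nu\in\{\pi_\theta,q\}$ we have $\E_\nu[\bar x_t^\top\nabla_{x_t}\Phi]=d_x$. This follows from integration by parts, combined in the case of $q$ with the first-order conditions. Convexity gives $\bar x_t^\top\nabla V_t(x_t)\ge-b_t\|\bar x_t\|$. With $b_0=b_{n+1}=0$, it follows that
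\[
\E_\nu[\bar x_t^\top(\Omega_\theta\bar x)_t]\le d_x+C(b_{t-1}+b_t+b_{t+1})\E_\nu\|\bar x_t\|.
\]
Multiply by $w_t^2=e^{-2\gamma|t-u|}$ and sum over $t$. By Lemma \ref{lem:couple}(i), the left side is at least $(2L)^{-1}\sum_tw_t^2\E_\nu\|\bar x_t\|^2$. Absorbing the terms in $\E_\nu\|\bar x_t\|$ by Young's inequality gives
\begin{equation}\label{eq:apriori}
\E_\nu\|x_u\|^2\le C\sum_te^{-\gamma|t-u|}b_t^2,
\end{equation}
uniformly in $\theta$. For small $\alpha$, sub-Gaussian concentration gives $\E_\nu e^{\alpha\|x_u\|^2}\le C\exp(2\alpha\|\E_\nu x_u\|^2)$. By \eqref{eq:jensen} and \eqref{eq:apriori}, the average of these exponential moments is at most $Cn^{-1}\sum_te^{b_t^2/a}$ once $\alpha$ is small enough. Moreover, \eqref{eq:prim} gives $\E_q\|\nabla V_t\|^4\le C(e^{b_t^2/a}+\E_qe^{\alpha\|x_t\|^2})$. With \eqref{eq:proj}, this proves \eqref{eq:mom} with $M_n=Cn^{-1}\sum_te^{b_t^2/a}$.

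Finally, $\nabla_{\theta'}\KL(q_\theta\|\pi_{\theta'})$ is the difference between the expectations of the score at $\theta'$ under $\pi_{\theta'}$ and under $q_\theta$. By \eqref{eq:apriori}, it is bounded uniformly in $(\theta,\theta')$ for each sample. Since $n\kappa_n(\theta')\le\KL(q_\theta\|\pi_{\theta'})$, with equality at $\theta'=\theta$, the function $\kappa_n$ is continuous.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:site}]
The family is conjugate, and its members have the form \eqref{eq:classA}. For the member $q$ in the statement, let $\Delta=\sum_t\Delta_t$ and $\nu_\lambda\propto\pi_{\theta_0}e^{\lambda\Delta}$. Each $\nu_\lambda$ also has the form \eqref{eq:classA}, so \eqref{eq:doeblin} gives
\[
\Var_{\nu_\lambda}\Delta\le\sum_{t,u}(1-1/L)^{|t-u|}\osc(\Delta_t)\osc(\Delta_u)\le2Ln\delta_n^2.
\]
Hence $n\kappa_n(\theta_0)\le\KL(q\|\pi_{\theta_0})=\int_0^1\lambda\Var_{\nu_\lambda}(\Delta)\,\dt\lambda\le Ln\delta_n^2$. Now apply Theorem \ref{thm:point}(iii) and Corollary \ref{cor:bvm}.
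\end{proof}

\subsection{Additional lemmas}

The first lemma is an approximate subadditivity inequality for relative entropy, of the kind established for spin systems by \citet{cmt} and \citet{blanca}. We give a direct proof for our two classes. It uses a transport recursion in the manner of \citet{marton}, and a passage from transport distance to relative entropy related to that of \citet{ac}.

\begin{lemma}\label{lem:sub}
Under Assumption \ref{ass:mix}, and in the notation of the proof of Theorem \ref{thm:score}, $\sum_{t=2}^n\E_q\log r_t\le CK$, where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
Put $e_1=\KL(q_1\|\pi_1)$ and $e_t=\E_qf_{t-1}^+$ for $t\ge2$. By the chain rule, $\sum_te_t=K$ and $\E_q\log r_t=\KL(q_{t-1}\|\pi_{t-1})+e_t$. It therefore suffices to show that $\sum_t\KL(q_t\|\pi_t)\le CK$. Let $P_t$ be the transition kernel of $\pi$. We use the inequality
\begin{equation}\label{eq:tri}
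\KL(\nu_1\|\nu_3)\le2\,\KL(\nu_1\|\nu_2)+\log\int\frac{\dt\nu_2}{\dt\nu_3}\,\dt\nu_2,
\end{equation}
which follows from $\E_{\nu_1}f\le\KL(\nu_1\|\nu_2)+\log\E_{\nu_2}e^f$ with $f=\log(\dt\nu_2/\dt\nu_3)$.

\medskip\noindent\textbf{Case (A).}
Let $d_t=\TV(q_t,\pi_t)$, $d_0=0$ and $\bar q_t=q_{t-1}P_t$. Convexity gives $\KL(q_t\|\bar q_t)\le e_t$. By Pinsker's inequality and \eqref{eq:doeblin},
\[
d_t\le\sqrt{e_t/2}+(1-1/L)d_{t-1},
\]
and Minkowski's inequality yields $\sum_td_t^2\le L^2K/2$. Also by \eqref{eq:doeblin}, $0\le\dt P_t(a,\cdot)/\dt\pi_t\le L^2$ for all $a$. Integrating against $q_{t-1}-\pi_{t-1}$ gives $|\dt\bar q_t/\dt\pi_t-1|\le L^2d_{t-1}$. Thus \eqref{eq:tri} implies $\KL(q_t\|\pi_t)\le2e_t+L^4d_{t-1}^2$. Summing over $t$ proves the claim.

\medskip\noindent\textbf{Case (B).}
The kernel $P_t(a,\cdot)$ is the exponential tilt of $P_t(0,\cdot)$ with natural parameter $\vartheta=-(\Omega_\theta)_{t,t-1}a$. All tilts are strongly log-concave with constant $1/L$, so the log-Laplace transform $\Psi$ of $P_t(0,\cdot)$ satisfies $\nabla^2\Psi\preceq LI$. If $\vartheta'$ corresponds to $a'$, then
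\[
\log\int\frac{\dt P_t(a,\cdot)}{\dt P_t(a',\cdot)}\,\dt P_t(a,\cdot)=\Psi(2\vartheta-\vartheta')-2\Psi(\vartheta)+\Psi(\vartheta')\le L^3\|a-a'\|^2.
\]
Draw $(a,a')$ from an optimal coupling of $q_{t-1}$ and $\pi_{t-1}$. Joint convexity and \eqref{eq:tri} give
\[
\KL(q_t\|\pi_t)\le\E\,\KL\{q(x_t|x_{t-1}=a)\|P_t(a',\cdot)\}\le2e_t+L^3\mathcal W_2^2(q_{t-1},\pi_{t-1}).
\]
The claim follows, since $\sum_t\mathcal W_2^2(q_t,\pi_t)\le\mathcal W_2^2(q,\pi)\le2LK$ by \eqref{eq:func}.
\end{proof}

The second lemma combines the exponential weights of \citet{ct} with a synchronous coupling of diffusions.

\begin{lemma}\label{lem:couple}
Let $\Omega$ be $L$-regular, and let $\gamma=\log\{1+1/(4L^2)\}$.
\begin{enumerate}
\item[(i)] If $W=\operatorname{blockdiag}(w_tI)$, with $w_t>0$ and $|\log(w_{t+1}/w_t)|\le\gamma$, then $v^\top W^2\Omega v\ge\|Wv\|^2/(2L)$ for all $v$.
\item[(ii)] Let $\nu(x)\propto\exp\{-x^\top\Omega x/2-\sum_tU_t(x_t)\}$, with each $U_t$ convex and $C^2$. For any $u,a,a'$, there is a coupling $(X,X')$ of $\nu(\cdot|x_u=a)$ and $\nu(\cdot|x_u=a')$ such that, almost surely,
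\[
\|X_t-X_t'\|\le2e^\gamma L^2e^{-\gamma|t-u|}\|a-a'\|\qquad\text{for all }t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $W\Omega W^{-1}-\Omega$ has non-zero blocks only next to the diagonal, each of norm at most $L(e^\gamma-1)$. Its norm is therefore at most $2L(e^\gamma-1)=1/(2L)$. Part (i) follows from $v^\top W^2\Omega v=(Wv)^\top W\Omega W^{-1}(Wv)$.

For (ii), run the Langevin diffusions for the two conditional laws on the coordinates $t\ne u$, from the same initial point and with the same Brownian motion. Let $v(\sigma)$ be their difference at time $\sigma$, with $v_u=0$, and take $w_t=e^{\gamma|t-u|}$. The noise cancels in $v$, and each $\nabla U_t$ is monotone. The conditioning values enter the drift only at $t=u\pm1$. Part (i) thus gives
\[
\frac12\frac{\dt}{\dt\sigma}\|Wv\|^2\le-\frac{\|Wv\|^2}{2L}+e^\gamma L\|a-a'\|\,\|Wv\|.
\]
Since $v(0)=0$, we have $\|Wv(\sigma)\|\le2e^\gamma L^2\|a-a'\|$ for all $\sigma$. Each diffusion converges in law to its target, so their joint laws are tight. Any weak limit point as $\sigma\to\infty$ is a coupling of the targets that satisfies the same closed constraint.
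\end{proof}

\end{document}
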